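# Passivity-based stability under asynchronous sampling can be exponentially fragile: model- and data-based analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity of the sampling error can certify stability for arbitrarily long sampling intervals. For the network $x(t+1)=Mv(t)$, where $v$ consists of $N$ independently sampled and held scalar states, it does so whenever $M$ is symmetric with $\|M\|\le s<1$. We study how much asymmetry this guarantee tolerates. For every fixed $s\in(0,1)$, the worst-case tolerance is $e^{-\Theta(N)}$: an exponentially weak skew-symmetric link between two nodes can cause divergence. If the sampling intervals are at most $\bar h$, the worst-case tolerance over all network sizes decays polynomially in $\bar h$, with an exponent between $\frac2\pi\arcsin s$ and $\log_2(1+s)$. The stability half of this result is a frequency-domain criterion for linear plants with gain below one. It improves the exponent one obtained from static gain and passivity multipliers. We also derive limits on what any method can certify from noisy data.

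## I. Introduction

The input/output approach to aperiodic sampling treats the sampling error as the output of an uncertain operator [2]. The gain and passivity of this operator were established in continuous time in [3], [4], and used for asynchronous channels in [5]. Wildhagen, Berberich, Hirche and Allgöwer [1] obtained the exact gain and input-feedforward passivity in discrete time. From these they derived model- and data-based bounds on the maximum sampling interval (MSI). Their final example shows that, for a scalar loop, passivity can remove the bound on the sampling interval altogether.

The same holds for symmetrically coupled networks in which every channel has its own clock [6]. But symmetry is never exact in practice, and noisy data cannot verify it. It therefore matters whether the guarantee survives a small asymmetry.

Existing results leave a wide gap. The Chazan–Miranker condition [7] needs no symmetry, but a bound $\|M\|\le s$ guarantees it only for $s$ of order $N^{-1/2}$. No general algebraic stability criterion exists [8]. The closest earlier work is by Kozyakin [9], whose sufficient condition admits a skew-symmetric part that is exponentially small in $N$. One might expect this to be very conservative, since cyclic updates of well-conditioned symmetric systems lose only logarithmic factors in $N$ [10].

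We prove three results for scalar channels without transmission delay.

1. For every fixed $s\in(0,1)$, however small, the exponential dependence on $N$ is necessary in the worst case (Theorem 1).
2. A stable linear plant with gain at most $s<1$, which violates a strict passivity condition by $\varepsilon$, tolerates sampling intervals of order $\varepsilon^{-1/\log_2(1+s)}$, independently of $N$ (Theorem 2). On this class, the multipliers of [1] guarantee at most order $\varepsilon^{-1}$.
3. No size-independent criterion can raise this exponent above $\pi/(2\arcsin s)$ (Theorem 3).

The instability comes from motions that travel far while dissipating almost no energy. Such motions are known for products of projections onto nearly parallel subspaces [11]. Here they occur although the energy matrix is arbitrarily well conditioned.

Section II states the problem and Section III develops two input/output estimates. Section IV gives the main results, and Section V constructs the unstable networks.

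*Notation:* $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the spectral norm of a matrix or the $\ell_2$ norm of a signal. We write $\partial v(t)=v(t+1)-v(t)$ and $\operatorname{He}F=(F+F^*)/2$. The unit vector of coordinate $y$ is $\mathbf e_y$.

## II. Setup and Problem Statement

Consider
$$x(t+1)=Ax(t)+BKv(t),\qquad x(0)=x_0\in\mathbb R^N. \tag{1}$$
Channel $i$ is sampled at integer instants $0=t^i_0<t^i_1<\cdots$, and
$$v_i(t)=x_i(t^i_k),\qquad t^i_k\le t<t^i_{k+1}.$$
A choice of these $N$ infinite sequences is a *pattern*. It is an *$\bar h$-pattern* if all sampling intervals are at most $\bar h$. Stability means asymptotic stability of the origin. The sampling error is $e=v-x$.

Except in Theorem 2 and Remark 1, we take $A=0$ and $BK=M$. Let $P(t)$ be the coordinate projection onto the channels sampled at time $t+1$, which we call *active at step $t$*. Then (1) becomes
$$\partial v(t)=P(t)(M-I)v(t). \tag{2}$$

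Write $M=S+W$ with $S$ symmetric and $W$ skew-symmetric. Let $\mathcal M(s,\varepsilon)$ be the set of real square matrices with $\|M\|\le s$ and $\|W\|\le\varepsilon$. For $s\in(0,1)$ we define two tolerances.

- $\varepsilon_\infty(s,N)$ is the supremum of $\varepsilon\in[0,s]$ such that (2) is stable for all $N\times N$ matrices in $\mathcal M(s,\varepsilon)$ and all patterns.
- $\varepsilon_{\rm MSI}(s,\bar h)$ is the corresponding supremum for matrices of all sizes and all $\bar h$-patterns.

Our aim is to determine how these quantities decay.

## III. Input/output analysis

### A. Main Idea

A held value changes only when it is set equal to the current state. Extend signals by zero to negative times. For $x,v\in\ell_2$, this observation gives
$$\sum_t\partial v(t)^\top x(t+1)=\sum_t\partial v(t)^\top v(t+1)=\tfrac12\|\partial v\|^2, \tag{3}$$
a form of the passivity property in [1, Lemma 1].

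For (2), put $Q=I-S$ and $E=\frac12v^\top Qv$. Since $\partial v^\top(M-I)v=|\partial v|^2$,
$$\partial E=-\tfrac12\,\partial v^\top(I+S)\,\partial v+\partial v^\top Wv. \tag{4}$$
Dissipation is thus determined by the squared jumps of $v$, whereas $W$ supplies energy in proportion to the area swept by $v$. The tolerance depends on how far $v$ can travel for a given sum of squared jumps. The next two lemmas are used to bound this from above and from below.

### B. Properties of the Sample-and-Hold Operator

Let $x\in\ell_2$, and let $v$ be its held version under an $\bar h$-pattern. Put $\rho_i=|e_i|$. For $\ell\ge1$ define
$$X_\ell=\|x(\cdot+\ell)-x\|^2,\qquad V_\ell=\|v(\cdot+\ell)-v\|^2,\qquad R_\ell=\|\rho(\cdot+\ell)-\rho\|^2 .$$

**Lemma 1.** For every $s\in(0,1)$ there are numbers $Z_\ell\ge V_\ell+R_\ell$ such that
$$Z_1\le\frac{3(X_1+V_1)}{1-s^2},\qquad Z_{2\ell}\le2(1+s)Z_\ell+\frac2s\,(X_\ell-s^2V_\ell). \tag{5}$$

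Appendix A contains the proof. The triangle inequality gives only $V_{2\ell}\le4V_\ell$. When the plant has gain at most $s$, Lemma 1 replaces the growth factor $4$ by $2(1+s)$.

Next, let $S$ be symmetric with $\|S\|<1$. Let $P$ have period $T$, with every channel active at least once per period. Consider
$$\partial v(t)=P(t)\big(g(t)-Qv(t)\big) \tag{6}$$
with a $T$-periodic, possibly complex, forcing $g$. The unforced system is stable (Appendix C with $W=0$), so (6) has a unique $T$-periodic solution.

A *test trajectory* is a real $T$-periodic sequence $w$ with $P(t)\partial w(t)=\partial w(t)$. Its *defect* is
$$\mathcal D(w)=\sum_{t=0}^{T-1}\big|\partial w(t)-P(t)Qw(t+1)\big|^2 .$$

**Lemma 2.** For every test trajectory $w$ with $\mathcal D(w)>0$, the periodic solution of (6) satisfies
$$\operatorname{Re}\sum_{t=0}^{T-1}g(t)^*\partial v(t)\ \ge\ \frac{1-\|S\|}{2\,\mathcal D(w)}\,\Big|\sum_{t=0}^{T-1}g(t)^*\partial w(t)\Big|^2 . \tag{7}$$

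This is proved in Appendix B. A test trajectory with large amplitude and small defect therefore forces a large response to $g$. A weak feedback can then turn that response into instability.

## IV. Stability criteria and their limits

### A. Model-based

**Theorem 1.** For every $s\in(0,1)$ there is $c>0$ such that, for all sufficiently large $N$,
$$\frac{(1-s)^3}{12}\Big(\frac{1-s}{8}\Big)^{2N}\ \le\ \varepsilon_\infty(s,N)\ \le\ e^{-cN}. \tag{8}$$
More precisely, for these $N$ there exist

- a symmetric $S$ with $\|S\|\le s/2$,
- a skew-symmetric $W$ with two nonzero entries and $\|W\|\le e^{-cN}$, and
- a periodic sequence $P$ in which every channel is active at some step,

such that (2) with $M=S+W$ has an exponentially growing solution.

The upper bound is proved in Section V-A. The lower bound is of the type obtained in [9], and Appendix C proves it for completeness.

For bounded intervals we allow plant dynamics. Let $H(z)=(zI-A)^{-1}BK$.

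**Theorem 2.** For every $s\in(0,1)$ there is $c>0$, depending only on $s$, with the following property. Suppose that $A$ is Schur, $\delta\in(0,\frac12]$, $\varepsilon\ge0$, and that for all $|\omega|\le\pi$,
$$\|H(e^{\mathrm i\omega})\|\le s,\qquad \operatorname{He}\big[(1-e^{\mathrm i\omega})H(e^{\mathrm i\omega})\big]\preceq\Big[\big(\tfrac12-\delta\big)|1-e^{\mathrm i\omega}|^2+\varepsilon|\omega|\Big]I. \tag{9}$$
If $\varepsilon\,\bar h^{\log_2(1+s)}\le c\,\delta$, then (1) is stable under every $\bar h$-pattern.

The proof is in Appendix D.

**Theorem 3.** Let $s\in(0,1)$ and $0<\theta<\frac2\pi\arcsin s$. There are $c=c(s)>0$ and $C=C(s,\theta)$ such that, for all $\bar h\ge1$,
$$c\,\bar h^{-\log_2(1+s)}\ \le\ \varepsilon_{\rm MSI}(s,\bar h)\ \le\ C\,\bar h^{-\theta}. \tag{10}$$

*Proof.* For $H(z)=M/z$, the Hermitian part in (9) equals $(\cos\omega-1)S-\mathrm i\sin\omega\,W$. Hence every $M\in\mathcal M(s,\varepsilon)$ satisfies (9) with $\delta=(1-s)/2$, and Theorem 2 gives the lower bound. Section V-B proves the upper bound. ∎

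*Remark 1.* Theorem 2 also covers $x(t+1)=ax(t)+(1-a)Mv(t)$ with $a\in[0,1)$, $M\in\mathcal M(s,\varepsilon)$ and $S\succeq0$. On the unit circle, $|z-a|\ge1-a$ and $\operatorname{Re}\frac{1-z}{z-a}\le0$. Thus (9) holds with $\delta=\frac12$ for every such $a$. This is a network version of the scalar example in [1].

*Remark 2.* The test in [1, Corollary 2] uses the transfer function $G(z)=(1-z)(zI-M)^{-1}M$. Let $b$ be a nonreal eigenvalue of $M$, and evaluate the test on its eigenvector at $z=b/\bar b$. There, $|1+G|=1$, so the passivity multiplier cancels. Also $|G|=2|\operatorname{Im}b|/|1-b|$. The gain of the delay operator grows linearly in $\bar h$, so the test requires $\bar h=O(1/|\operatorname{Im}b|)$. It therefore guarantees at most $\bar h=O(1/\varepsilon)$ on $\mathcal M(s,\varepsilon)$. Theorem 3 improves this order for every $s<1$, and shows that the exponent one is optimal in the limit $s\to1$.

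*Remark 3.* The results are asymptotic, and the rate $c$ produced by our proof of Theorem 1 is extremely small. The exponents $\frac2\pi\arcsin s$ and $\log_2(1+s)$ differ by a factor of at most $\pi/(2\ln2)<2.27$. We have not determined the exact exponent for fixed $s$.

### B. Data-driven

Suppose that $A=0$ and $K=I$ are known, while $B_{\rm tr}$ is unknown. An open-loop experiment gives
$$X^+=B_{\rm tr}U+D,\qquad UU^\top=I,\qquad\|D\|\le\bar d,$$
with a known $\bar d>0$. A matrix $B$ is *consistent* if $\|X^+-BU\|\le\bar d$. Symmetry is not assumed to be known.

Let $\bar h_{\rm data}$ be the supremum of the $\bar h$ for which all consistent matrices are stable under all $\bar h$-patterns. No method can certify more from this information.

**Corollary 1.** Fix $s_0\in(0,1)$ and consider symmetric matrices $B_{\rm tr}$ with $\|B_{\rm tr}\|\le s_0$. Each of them is stable under all patterns, and the following statements hold with constants independent of $N$ and $\bar d$.

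1. If $s_0<s<1$ and $\bar d\le(s-s_0)/2$, then $\bar h_{\rm data}\ge\lfloor c\,\bar d^{-1/\log_2(1+s)}\rfloor$.
2. If $0<\theta<\frac2\pi\arcsin s_0$, then for every small $\bar d$ there are $N$, $B_{\rm tr}$ and data with $\bar h_{\rm data}\le C\bar d^{-1/\theta}$.
3. For every large $N$ there are $B_{\rm tr}$ and data such that $\bar h_{\rm data}<\infty$ whenever $\bar d\ge e^{-cN}$.

*Proof.* Stability of $B_{\rm tr}$ follows from Appendix C. Every consistent $B$ satisfies $\|B-B_{\rm tr}\|\le2\bar d$, so Theorem 3 gives item 1. If $D=0$, all matrices within distance $\bar d$ of $B_{\rm tr}$ are consistent. Items 2 and 3 follow by taking for $B_{\rm tr}$ the unperturbed symmetric matrices of Sections V-B and V-A, respectively, with $s=s_0$. ∎

## V. Examples

### A. An exponentially fragile chain

We prove the upper bound in Theorem 1. The network is a chain of stages of fixed size. Each stage combines $2n$ alternating input movements into one output movement, whose amplitude is at least $2\sqrt{2n}$ times larger. Along the test trajectory, the channels of a stage are activated only when their entries of $Qw$ vanish. This keeps the defect per step bounded, however long the chain is.

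**Step 1: the matrix.** Put $\sigma=s/12$, and fix a power of two $n$ with $\sigma^4\ln n\ge4$. Take an $n\times n$ Hadamard matrix without constant columns, for example Sylvester's matrix with one row negated. Denote its rows by $F_k$. The vectors
$$h_k=(F_k,-F_k)/\sqrt{2n}\in\mathbb R^{2n},\qquad k=1,\dots,n,$$
are orthonormal. The sets $J_k=\{i:h_k(i)>0\}$ have $n$ elements each and cover $\{1,\dots,2n\}$.

The network has *ports* $y_0,\dots,y_m$. Between $y_{j-1}$ and $y_j$ lies stage $j$, with coordinates
$$p_1,\dots,p_{2n},\qquad q_1^\pm,\dots,q_n^\pm,\qquad r_1,\dots,r_{2n-1}.$$
The nonzero entries of the symmetric matrix $S$ are, for each stage,
$$S_{y_{j-1},p_i}=\frac{\sigma}{\sqrt{2n}},\qquad S_{p_i,q_k^\pm}=\sigma h_k(i),\qquad S_{q_k^\pm,r_i}=\frac{\pm\sigma}{i-k+\frac12},\qquad S_{r_i,y_j}=\frac{\sigma}{\sqrt{2n}},$$
and their transposes.

By Hilbert's inequality, the matrix $[1/(i-k+\frac12)]$ has norm at most $\pi$. The four blocks above therefore have norms at most $\sigma$, $\sqrt2\sigma$, $\sqrt2\pi\sigma$ and $\sigma$. Since $S$ is block tridiagonal with zero diagonal blocks,
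$$\|S\|\le\sqrt2(1+\pi)\sigma\le s/2.$$

**Step 2: the pattern.** Put $L_j=(2n)^j$, $T=2L_m$ and $d_j(t)=(-1)^{\lfloor t/L_j\rfloor}$. For $j\ge1$ define
$$k_j(t)=1+\lfloor t/(2L_{j-1})\rfloor,\qquad0\le t<L_j.$$
Extend it by $k_j(2L_j-1-t)=k_j(t)$ and then with period $2L_j$.

All ports are always active. At step $t$, with $k=k_j(t)$, the active coordinates of stage $j$ are

- $p_i$ for $i\in J_k$;
- $q_k^+$ if $d_{j-1}(t)d_j(t)=1$, and $q_k^-$ otherwise;
- $r_k,\dots,r_{k+n-1}$.

Every channel is active at least once per period.

**Step 3: the increments.** In each stage $j$, multiply $y_{j-1}$ and the active $p$- and $q$-coordinates by $d_{j-1}(t)$. Multiply the active $r$-coordinates and $y_j$ by $d_j(t)$. Each port receives the same sign from its two neighboring stages, and this sign is applied once.

After this change of signs and a relabeling, the active principal submatrix of $S$ is a matrix $S^\circ$ that does not depend on $t$. Its $q$–$r$ entries are $\sigma/(l+\frac12)$ for $0\le l<n$. All its other nonzero entries equal $\sigma/\sqrt{2n}$.

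Define $\xi$ and $Y$ by
$$(I-S^\circ)\xi=Y\mathbf e_{y_0},\qquad\xi_{y_0}=1.$$
The Neumann series shows that $\xi\ge0$ and $0<Y\le1$. Moreover, $|\xi|^2\le2\xi^\top(I-S^\circ)\xi\le2$.

In stage $j$, dropping nonnegative terms from these equations gives
$$\xi_p\ge\frac{\sigma\xi_{y_{j-1}}}{\sqrt{2n}},\qquad \xi_q\ge\frac{\sigma^2}{2}\xi_{y_{j-1}},\qquad \xi_{y_j}\ge\frac{\sigma^2\xi_q}{\sqrt{2n}}\sum_{l=0}^{n-1}\frac1{l+\frac12}.$$
The sum is at least $\ln n$, so $\xi_{y_j}\ge2\xi_{y_{j-1}}/\sqrt{2n}$. Consequently,
$$L_m\,\xi_{y_m}^2\ge4^m. \tag{11}$$

Let $\zeta(t)$ be $\xi$ with the signs and labels of step $t$ restored, extended by zero to the inactive coordinates. Then
$$P(t)Q\zeta(t)=d_0(t)Y\mathbf e_{y_0},\qquad\zeta_{y_j}(t)=d_j(t)\xi_{y_j}. \tag{12}$$
The reflection $t\mapsto2L_j-1-t$ preserves $k_j$ and reverses both $d_{j-1}$ and $d_j$. It therefore preserves the active set of stage $j$, and negates $\zeta$ on that stage and its two ports. These entries of $\zeta$ also have period $2L_j$. In particular, $\sum_{t=0}^{T-1}\zeta(t)=0$.

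Thus $\partial w=\zeta$ defines a test trajectory for every choice of $w(0)$.

**Step 4: the initial value.** Put $\varrho=Qw$. Since $Q$ is invertible, we may choose $\varrho(0)$ freely. We arrange that $\varrho_i(t+1)=0$ whenever a coordinate $i\ne y_0$ is active at step $t$. By (12), such an entry does not change during an active step.

- *Ports.* Set $\varrho_{y_j}(0)=0$. For $j\ge1$ this entry stays zero. For $j=0$ it alternates between $0$ and $Y$.
- *The $p$-coordinates of stage $j$.* Set $\varrho_i(0)=0$. The coordinates $q_k^+$ and $q_k^-$ couple identically to $p$. Hence $\partial\varrho_i(t)$ is $d_{j-1}(t)$ times a number depending only on $i$ and $k_j(t)$. Divide time into consecutive blocks of $2L_{j-1}$ steps. On each block, $k_j$ is constant and $d_{j-1}$ sums to zero. So $\varrho_i$ vanishes at the start of every block. If $i$ is active in a block, it is active throughout, and $\varrho_i$ stays zero.
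- *The $q$- and $r$-coordinates of stage $j$.* Within $[0,L_j)$, the active steps of such a coordinate form a single interval. Choose $\varrho_i(0)$ so that $\varrho_i$ vanishes at the start of this interval. It then vanishes through the end of it. Step 3 gives $\varrho_i(2L_j-t)=\varrho_i(t)$ and periodicity with period $2L_j$. This covers all other active steps.

It follows that $|P(t)Qw(t+1)|\le1$, and hence $\mathcal D(w)\le(\sqrt2+1)^2T\le6T$.

Write $y=y_m$. Let $g=\mathbf e_y$ on $[0,L_m)$ and $g=0$ on $[L_m,T)$. By Lemma 2 and (11), the periodic response satisfies
$$\nu:=v_y(L_m)-v_y(0)\ \ge\ \frac14\cdot\frac{(L_m\xi_y)^2}{12L_m}\ \ge\ \frac{4^m}{48}. \tag{13}$$

**Step 5: closing the loop.** Add one channel $a$, and set
$$M=\operatorname{diag}(S,0)+\varepsilon\,(\mathbf e_y\mathbf e_a^\top-\mathbf e_a\mathbf e_y^\top),\qquad\varepsilon=7\cdot2^{-m}.$$
Before each half-period, insert a step at which only $a$ is active. In the original time index, the old coordinates then obey (6). The forcing is $f_1\mathbf e_y$ on the first half-period and $f_2\mathbf e_y$ on the second, where
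$$f_1=-\varepsilon^2v_y(0),\qquad f_2=-\varepsilon^2v_y(L_m). \tag{14}$$
Let $\Psi_\varepsilon$ be the resulting map $v(0)\mapsto v(T)$.

Let $\Gamma$ be the $2\times2$ matrix that maps an arbitrary pair $(f_1,f_2)$ to the values $(v_y(0),v_y(L_m))$ of the periodic response. Constant forcing has a constant response. Hence $(1,1)^\top$ is an eigenvector of $\Gamma$, with eigenvalue $\gamma=(Q^{-1})_{yy}>0$. By the definition of $\nu$, we also have $(1,-1)\Gamma=-\nu\,(1,-1)$. The other eigenvalue is therefore $-\nu$.

Regard $v(0)-v(T)=0$ and (14) as a linear system in $(v(0),f_1,f_2)$. The block of (14) acting on $(f_1,f_2)$ is triangular with unit diagonal. Taking the two Schur complements gives
$$\det(I-\Psi_\varepsilon)=\det(I-\Psi_0)\det(I+\varepsilon^2\Gamma)=\det(I-\Psi_0)(1+\varepsilon^2\gamma)(1-\varepsilon^2\nu).$$
Since $\Psi_0$ is Schur, $\det(I-\Psi_0)>0$. By (13), $\varepsilon^2\nu\ge49/48$. Thus $\det(I-\Psi_\varepsilon)<0$, and $\Psi_\varepsilon$ has a real eigenvalue greater than one.

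The network has $6nm+2$ channels. For general $N$, take $m=\lfloor(N-2)/(6n)\rfloor$ and add uncoupled channels that are always active. For large $N$ we have $\varepsilon\le e^{-N/(12n)}\le s/2$. This proves the upper bound in Theorem 1. ∎

### B. A circulant network with bounded intervals

We prove the upper bound in Theorem 3. The test trajectory is modeled on the moving-average representation of fractional Brownian motion [13].

Put $\eta=\theta/2\in(0,\frac12)$, so that $\sin\pi\eta<s$. Fix an integer $\kappa\ge6$ with
$$s_1:=\sqrt{\kappa/(\kappa-4)}\,\sin\pi\eta<s.$$
Let $L=\lfloor\bar h/\kappa\rfloor$ and $T=\kappa L$. By enlarging $C$ in (10), we may assume that $L$ is large. Below, $c$ and $C$ denote positive constants depending only on $s$ and $\theta$.

**Step 1: a polynomial with values in a sector.** Write $(1-z)^{-\eta}=\sum_{t\ge0}\alpha_tz^t$. The coefficients satisfy $c(t+1)^{\eta-1}\le\alpha_t\le C(t+1)^{\eta-1}$. Define
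$$b_t=(1-t/L)\alpha_t\quad(0\le t<L),\qquad b(z)=\sum_{t=0}^{L-1}b_tz^t,$$
and extend $b_t$ by zero to $\mathbb Z_T$. Then
$$b_0=1,\qquad\sum_tb_t^2\le C,\qquad b(1)\ge cL^\eta. \tag{15}$$

The function $(1-z)^{-\eta}$ maps the unit disc into the convex sector $|\arg|\le\pi\eta/2$. Since the Fejér kernel is nonnegative, $b$ takes values in this sector on $|z|=1$. Therefore $k(z)=b(z)-\cos(\pi\eta)\overline{b(z)}$ satisfies
$$|k(z)|\le\sin(\pi\eta)\,|b(z)|,\qquad|z|=1. \tag{16}$$

**Step 2: scalar profiles.** For $L\le\ell<T-L$, define sequences $w^\ell$ and $\varrho^\ell$ on $\mathbb Z_T$ by
$$\partial w^\ell(t)=b_t-b_{\ell-t},\qquad\partial\varrho^\ell(t)=\cos(\pi\eta)\,(b_{-t}-b_{t-\ell}).$$
Both right-hand sides sum to zero. Normalize by $\varrho^\ell(1)=0$, and give $w^\ell$ the same mean as $\varrho^\ell$. Then $\partial w^\ell$ is supported in $[0,\ell]$. Also, $\varrho^\ell$ vanishes on $[1,\ell]$ and $|\varrho^\ell(\ell+1)|\le1$.

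Use the transform $\hat f(z)=\sum_tf(t)z^t$ for $z^T=1$. The transforms of $\partial w^\ell$ and $\partial(w^\ell-\varrho^\ell)$ are
$$p_\ell(z)=b(z)-z^\ell\,\overline{b(z)},\qquad q_\ell(z)=k(z)-z^\ell\,\overline{k(z)}.$$
Both are real multiples of $\mathrm iz^{\ell/2}$. Hence the vectors $p(z)$ and $q(z)$, indexed by $\ell$, have a real inner product.

For $z\ne1$ we have $|\sum_\ell z^\ell|\le2L$, because only $2L$ residues are omitted. Thus
$$|p(z)|^2\ge2(T-4L)|b(z)|^2,\qquad|q(z)|^2\le2T|k(z)|^2. \tag{17}$$
With (16), this gives $|q(z)|\le s_1|p(z)|$.

**Step 3: the network.** For $z\ne1$, a scaled Householder reflection (or a multiple of the identity) gives a Hermitian matrix $\hat S(z)$ with
$$\hat S(z)p(z)=q(z),\qquad\|\hat S(z)\|\le s_1,\qquad\hat S(\bar z)=\overline{\hat S(z)}.$$
Set $\hat S(1)=0$. Index the channels by $(\ell,a)$ with $a\in\mathbb Z_T$, and let $S$ be convolution in $a$ with symbol $\hat S$. This matrix is real and symmetric, with $\|S\|\le s_1$.

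Let channel $(\ell,a)$ be active at step $t$ if $t+a\in[0,\ell]$ modulo $T$. This is an $\bar h$-pattern. The sequence $w_{\ell,a}(t)=w^\ell(t+a)$ is a test trajectory. Comparing transforms gives $(Qw(t))_{\ell,a}=\varrho^\ell(t+a)$. By (15),
$$\mathcal D(w)=T\sum_\ell\sum_{t=0}^{\ell}|\partial w^\ell(t)-\varrho^\ell(t+1)|^2\le CT^2.$$

**Step 4: closing the loop.** Put $z_0=e^{2\pi\mathrm i/T}$. Since $\kappa\ge6$, we have $\operatorname{Re}b(z_0)\ge b(1)/2$. Hence (15) and (17) give $|p(z_0)|^2\ge cTL^{2\eta}$.

Define a unit vector $\phi$ and a forcing $g$ by
$$\phi_{\ell,a}=\frac{p_\ell(z_0)\,z_0^{-a}}{\sqrt T\,|p(z_0)|},\qquad g(t)=z_0^{-t}\phi.$$
Then $\sum_tg(t)^*\partial w(t)=\sqrt T\,|p(z_0)|$. Lemma 2 yields
$$\operatorname{Re}\sum_tg(t)^*\partial v(t)\ge cL^{2\eta}. \tag{18}$$

Let $(\mathcal Uv)_{\ell,a}=v_{\ell,a+1}$. This shift commutes with $S$, and
$$P(t+1)=\mathcal UP(t)\mathcal U^{-1},\qquad g(t+1)=\mathcal Ug(t).$$
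Uniqueness of the periodic solution gives $v(t+1)=\mathcal Uv(t)$. Hence $\phi^*v(t)=z_0^{-t}\chi$, where $\chi=\phi^*v(0)$. The sum in (18) equals $T(z_0^{-1}-1)\chi$, whose modulus is at most $2\pi|\chi|$. Therefore $|\chi|\ge c\,\bar h^{\theta}$.

Since $\chi^{-1}\phi\phi^*v(t)=g(t)$, the sequence $v$ is a nonzero periodic solution of (2) for the complex matrix $S+\chi^{-1}\phi\phi^*$. Treat real and imaginary parts as separate channels with the same sampling instants. This gives a real matrix within distance $C\bar h^{-\theta}$ of $\operatorname{diag}(S,S)$ for which (2) is not stable. For large $\bar h$, it belongs to $\mathcal M(s,C\bar h^{-\theta})$. ∎

## Appendix

### A. Proof of Lemma 1

We use a signed area that is additive up to a triangle, as in Young's estimate for Stieltjes integrals [12].

Fix a channel and two times $t<t'$. Primes denote values at $t'$, and $\Delta$ denotes the difference between the two times. Define
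$$\beta(t,t')=(\rho+\rho')\Delta x+\Delta(e|e|)=(\rho+\rho')\Delta v-(\rho e'-\rho'e). \tag{19}$$
We have
$$|\rho e'-\rho'e|=\rho\rho'-ee',\qquad (\Delta x)^2-(\Delta v)^2-(\Delta\rho)^2=-2\Delta v\,\Delta e+2(\rho\rho'-ee').$$
Since $|\Delta e|\le\rho+\rho'$, the second expression in (19) gives
$$(\Delta v)^2+(\Delta\rho)^2\le(\Delta x)^2+2|\beta|. \tag{20}$$

Put $\tau=s/\sqrt{1-s^2}$ and
$$Z_\ell=X_\ell+\tau^2R_\ell+2\sum_{i,t}|\beta_i(t,t+\ell)|.$$
By (20), $Z_\ell\ge V_\ell+(1+\tau^2)R_\ell$. As $\tau^2=s^2(1+\tau^2)$, it follows that
$$X_\ell+\tau^2R_\ell\le s^2Z_\ell+X_\ell-s^2V_\ell. \tag{21}$$

Let $a_1$ and $a_2$ be the increments of $(x_i,\tau\rho_i)\in\mathbb R^2$ over $[t,t+\ell]$ and $[t+\ell,t+2\ell]$. The first expression in (19) gives
$$\beta(t,t+2\ell)-\beta(t,t+\ell)-\beta(t+\ell,t+2\ell)=\det(a_1,a_2)/\tau.$$
Moreover,
$$a_1^\top a_2+|\det(a_1,a_2)|/\tau\le\sqrt{1+\tau^{-2}}\,|a_1||a_2|=|a_1||a_2|/s.$$
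Summing over $i$ and $t$ and applying Cauchy–Schwarz, we obtain
$$Z_{2\ell}\le2Z_\ell+\frac2s(X_\ell+\tau^2R_\ell).$$
Together with (21), this is the recursion in (5).

For $t'=t+1$, either $e'=0$ or $\Delta v=0$. In the first case, $|\beta|=|\Delta e||\Delta v|$. In the second, $|\beta|\le(\Delta e)^2/2$. Hence $2|\beta|\le(\Delta e)^2+(\Delta v)^2$ in both cases. The bound on $Z_1$ now follows from $R_1\le\|\partial e\|^2\le2(X_1+V_1)$. ∎

### B. Proof of Lemma 2

All sums run over one period. By (6), $Pg=\partial v+PQv$. Since $\partial v=P\partial v$, periodicity gives
$$\operatorname{Re}\sum g^*\partial v=\sum\big(|\partial v|^2-\tfrac12\partial v^*Q\,\partial v\big)\ge\frac{1-\|S\|}{2}\sum|\partial v|^2.$$
Since $\partial w=P\partial w$, summation by parts gives
$$\sum g^*\partial w=\sum(\partial v+Qv)^*\partial w=\sum_t\partial v(t)^*\big(\partial w(t)-P(t)Qw(t+1)\big).$$
Thus $|\sum g^*\partial w|^2\le\mathcal D(w)\sum|\partial v|^2$, which proves (7). It also shows that $\mathcal D(w)>0$ whenever $\sum g^*\partial w\ne0$. ∎

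### C. Proof of the lower bound in Theorem 1

Let $M\in\mathcal M(s,\varepsilon)$ have any size $N$. Put $\mu=1-s$, $\gamma_k=(8/\mu)^k$ and $r=(M-I)v$.

A *window* $[a,b]$ consists of the steps $a,\dots,b-1$. Let $\Pi$ project onto the channels that are active at some step of the window. Call $k=\operatorname{rank}\Pi$ its *rank*, and put $J=\sum_{t=a}^{b-1}|\partial v(t)|^2$. Note that
$$|\Pi(M-I)d|\ge\mu|d|\qquad\text{whenever }d=\Pi d. \tag{22}$$

*Claim 1: $|\Pi r(t)|\le\gamma_k\sqrt J$ for all $t\in[a,b]$.*

This is trivial for $k=0$. For $k\ge1$, start from $[t,t]$ and add steps inside $[a,b]$, one at a time, until the rank is $k$. Let $t_*$ be the last step added, and let $\Pi'$ belong to the preceding window. Induction and (22) give
$$|\Pi'r(t)|\le\gamma_{k-1}\sqrt J,\qquad|v(t_*)-v(t)|\le(2\gamma_{k-1}/\mu+1)\sqrt J.$$
Since $P(t_*)r(t_*)=\partial v(t_*)$ and $\|M-I\|\le2$,
$$|\Pi r(t)|\le|\Pi'r(t)|+|P(t_*)r(t)|\le(\gamma_{k-1}+3+4\gamma_{k-1}/\mu)\sqrt J\le\gamma_k\sqrt J.$$

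*Claim 2: the area $\mathcal A(a,b)=\sum_{t=a}^{b-1}\partial v(t)^\top W(v(t)-v(a))$ satisfies $|\mathcal A(a,b)|\le5\varepsilon\gamma_k^2J/\mu^2$.*

Again $k=0$ is trivial. By (22), there is $v_*\in v(a)+\operatorname{range}\Pi$ with $\Pi(M-I)v_*=0$. Put $y=v-v_*$, so that $\mu|y(t)|\le|\Pi r(t)|$ on the window. For any subdivision $a=a_0\le\dots\le a_l=b$, skew-symmetry gives
$$\mathcal A(a,b)=\sum_i\mathcal A(a_i,a_{i+1})+\sum_iy(a_{i+1})^\top Wy(a_i)-y(b)^\top Wy(a). \tag{23}$$

Cut $[a,b]$ from the left into shortest windows of rank $k$, followed by a remainder of smaller rank. Cut each of these rank-$k$ windows once more, before its last step.

Every piece has smaller rank or is a single step, and a single step has zero area. By induction, the first sum in (23) has modulus at most $5\varepsilon\gamma_{k-1}^2J/\mu^2$.

Each rank-$k$ window contributes two terms to the second sum. We bound them by Claim 1 for that window. The remainder term and the final term are bounded by Claim 1 for $[a,b]$. Together, these terms have modulus at most $4\varepsilon\gamma_k^2J/\mu^2$. Since $5\gamma_{k-1}^2\le\gamma_k^2$, the claim follows.

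Now take a window of rank $N$. Claim 1 gives $|v(t)|^2\le\gamma_N^2J/\mu^2$ throughout it. Summing (4) and using Claim 2,
$$E(b)-E(a)\le-\frac\mu2J+\mathcal A(a,b)+v(b)^\top Wv(a)\le-\Big(\frac\mu2-\frac{6\varepsilon\gamma_N^2}{\mu^2}\Big)J.$$
If $\varepsilon<\mu^3/(12\gamma_N^2)$, the energy falls by at least a fixed positive multiple of $\max_{t\in[a,b]}|v(t)|^2$. Every pattern splits into consecutive windows of rank $N$, so (2) is stable. ∎

### D. Proof of Theorem 2

We use a homotopy argument as in [14]. Fix an $\bar h$-pattern, and let $\Sigma:x\mapsto v$ be its hold operator, which is bounded on $\ell_2$. For $x\in\ell_2$ and $\lambda\in[0,1]$, put
$$v=\Sigma x,\qquad f=x-\lambda Hv.$$
Write $a\lesssim b$ if $a\le b+C\|f\|(\|v\|+\|f\|)$ with $C$ independent of $x$ and $\lambda$. Constants denoted by $C_s$ depend only on $s$. Let $\vartheta=\log_2(1+s)$, and choose $\Lambda=2^k\in[\bar h,2\bar h)$.

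*Increments.* Since $H$ commutes with shifts, $X_\ell\le(s\sqrt{V_\ell}+2\|f\|)^2$. Hence $X_\ell\lesssim s^2V_\ell$. Lemma 1 gives
$$2^{-j}(V_{2^j}+R_{2^j})\lesssim C_s(1+s)^jV_1,\qquad0\le j\le k. \tag{24}$$

*Amplitude.* Divide $\mathbb Z$ into blocks of length $\Lambda$ with offset $o$. Each $\rho_i$ vanishes somewhere in each block. Every point of a block is reached from its first point by at most one step of each length $2^j$, $j<k$. Such a step starts at a time congruent to $o$ modulo $2^j$.

Apply this both to a zero of $\rho_i$ and to its maximum in the block. Minkowski's inequality over all blocks and channels gives
$$\|e\|\le2\sqrt\Lambda\sum_{j<k}\Big(\sum_{t\equiv o\ (\mathrm{mod}\ 2^j)}|\rho(t+2^j)-\rho(t)|^2\Big)^{1/2}.$$
Averaging over $o$ and using concavity of the square root yields
$$\|e\|\le2\sqrt\Lambda\sum_{j<k}(2^{-j}R_{2^j})^{1/2}.$$
Since $(1-s)\|v\|\le\|e\|+\|f\|$, summing the geometric series from (24) gives
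$$\|v\|^2\lesssim C_s\Lambda^{1+\vartheta}V_1. \tag{25}$$

*Passivity.* For $|\omega|\le\pi$,
$$|\omega|\le\frac\pi\Lambda+\frac\pi2\sum_{j<k}2^{-j}|1-e^{\mathrm i2^j\omega}|^2.$$
Indeed, if $|\omega|>\pi/\Lambda$, then some $j<k$ has $2^j|\omega|\in(\pi/2,\pi]$, and that term alone suffices.

Let $\hat v(\omega)=\sum_tv(t)e^{-\mathrm i\omega t}$. Parseval's identity, (24) and (25) give
$$\mathcal E:=\frac1{2\pi}\int_{-\pi}^{\pi}|\omega|\,|\hat v(\omega)|^2\,d\omega\lesssim C_s\bar h^{\vartheta}V_1.$$
On the other hand, (3) and (9) give
$$\tfrac12V_1\lesssim\lambda\big[(\tfrac12-\delta)V_1+\varepsilon\mathcal E\big]\le(\tfrac12-\delta)V_1+\varepsilon\mathcal E.$$
If $C_s\varepsilon\bar h^\vartheta\le\delta/2$, these two estimates imply $V_1\lesssim0$. Then (25) gives $\|v\|^2\lesssim0$, so $\|v\|\le C\|f\|$. Consequently,
$$\|x\|\le C\,\|(I-\lambda H\Sigma)x\|\qquad\text{for all }x\in\ell_2,\ \lambda\in[0,1].$$

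The operator $I-\lambda H\Sigma$ is invertible at $\lambda=0$. The uniform bound allows finitely many Neumann-series steps to reach $\lambda=1$.

Finally, the solution of (1) satisfies $(I-H\Sigma)x=f$ with $f(t)=A^tx_0\in\ell_2$. By strict causality of $H$, this equation has only one solution. Hence $x\in\ell_2$ and $\|x\|\le C'|x_0|$, which proves stability. ∎
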